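# Preconditioned inverse iteration versus the restarted Davidson method: An exponential lower bound for generalized eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sharp estimate of Knyazev and Neymeyr for preconditioned inverse iteration (PINVIT) is inherited by every Rayleigh–Ritz method whose trial subspace contains the PINVIT iterate. It does not bound the number of steps needed to get below the second eigenvalue. We show that for the Davidson method, restarted with its current Ritz vector every $m$ steps, this number can be exponentially large even from a Gaussian initial vector. For every sufficiently large odd $m$ and every sufficiently small relative gap $g$, we construct problems on which, in exact arithmetic and with high probability, the method stays above the second eigenvalue for $g^{-cm}$ cycles, with an absolute constant $c>0$. The preconditioner is fixed, positive definite and almost exact. PINVIT gets below the second eigenvalue from the same vector in $O(mg^{-1}\log g^{-1})$ steps. One example is a badly scaled pencil of order $m+5$, so the bound is exponential in its order. The other is a well-conditioned standard problem of order $g^{-O(m)}$.

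*Key words:* Symmetric generalized eigenvalue problem, preconditioning, Davidson method, restart, random initial vector, lower bound

*MSC:* 65F15

## 1 Introduction

Let $A$, $B$ and $T$ be real symmetric positive definite matrices of order $n$, and let $\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of the pencil $A-\lambda B$. We seek $\lambda_1$ and its eigenvector $u_1$ by minimizing $\lambda(u)=(u,Au)/(u,Bu)$. The quality of the preconditioner $T$ is measured by

$$\|I-T^{-1}A\|_A\le\gamma<1. \tag{1}$$

One step of PINVIT is

$$u'=u-T^{-1}(Au-\lambda(u)Bu). \tag{2}$$

Knyazev and Neymeyr (2003) prove that if $\lambda=\lambda(u)\in[\lambda_k,\lambda_{k+1}[$, then $\lambda'=\lambda(u')\le\lambda$ is either less than $\lambda_k$ or satisfies

$$\frac{\lambda'-\lambda_k}{\lambda_{k+1}-\lambda'}\le\Big(\gamma+(1-\gamma)\frac{\lambda_k}{\lambda_{k+1}}\Big)^2\,\frac{\lambda-\lambda_k}{\lambda_{k+1}-\lambda}. \tag{3}$$

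They transfer (3) to preconditioned steepest descent and to LOBPCG by observing that the trial subspaces of these methods contain $u'$.

The same observation applies to the generalized Davidson method; see Davidson (1975), Morgan and Scott (1986) and Knyazev (2000). One *cycle* of length $m$ starts with $V_0=\operatorname{span}\{u\}$ and computes

$$V_{t+1}=V_t+\operatorname{span}\{T^{-1}(Ax_t-\lambda(x_t)Bx_t)\},\qquad t=0,\dots,m-1, \tag{4}$$

where $x_t$ minimizes $\lambda(\cdot)$ on $V_t$. The next cycle starts with $x_m$. The case $m=1$ is preconditioned steepest descent.

Estimate (3) gives a step count for convergence to $\lambda_1$ only after $\lambda<\lambda_2$ has been reached. One would like to supplement it with a bound on this initial phase for a random initial vector, like those of Kuczyński and Woźniakowski (1992) for the power and Lanczos methods.

Neymeyr (2012) sharpens (3) for steepest descent, and Argentati et al. (2017) give a short proof of (3). Crouzeix et al. (1994) prove convergence of Davidson methods to some eigenpair, and Ovtchinnikov (2003) estimates their convergence rate. Alimisis et al. (2024) relax the condition on the initial vector for a variant of PINVIT. Epperly et al. (2026) describe global convergence of preconditioned eigensolvers from a generic vector as an open problem.

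The closest negative results in this literature are of three kinds. Scott (1979) delays the Lanczos method by choosing a special initial vector. Embree (2003) shows that a longer restart can harm GMRES on nonsymmetric systems. Du et al. (2017) construct a nonconvex function, which is not a Rayleigh quotient, on which randomly initialized gradient descent takes exponential time.

In the present paper, we show that (3) has no polynomial supplement of the desired kind for method (4). Every step of (4) is at least as good as a PINVIT step from the same vector, yet a whole run can be exponentially longer.

Section 2 states the result. In Section 3, we construct a linear recurrence with a nilpotent transfer matrix. In Section 4, we build a pencil on which a cycle of (4) reproduces this recurrence. Section 5 treats random initial vectors and completes the proof.

## 2 The lower bound

**Theorem 1** *There are absolute positive constants $c,C,g_0,m_0$ with the following property. For every odd $m\ge m_0$ and every $0<g\le g_0$, there exist symmetric positive definite $A,B,T$ of each of these two types:*

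*(a) $n=m+5$, $T$ is the diagonal of $A$, and the condition numbers of $A$ and $B$ are at most $g^{-Cm}$;*

*(b) $B=I$ and $n\le g^{-Cm}$.*

*In both cases, (1) holds with $\gamma\le g^{cm}$, and*

$$1+g\le\lambda_2/\lambda_1\le1+2g,\qquad\lambda_n\le3\lambda_1,\qquad\operatorname{rank}(T-A)=2.$$

*For a standard Gaussian initial vector, the following statements hold in exact arithmetic with probability at least $1-g^{cm}$.*

*(i) For every $k\le g^{-cm}$, the vector $u^{(k)}$ obtained after $k$ cycles of (4) satisfies*

$$\lambda(u^{(k)})>\lambda_2,\qquad|\cos\angle_A(u^{(k)},u_1)|\le2^{-k}.$$

*(ii) PINVIT reaches $\lambda(u)\le(\lambda_1+\lambda_2)/2$ within $Cmg^{-1}\log g^{-1}$ steps.*

**Remark 2** *Take $g=g_0$ in case (a). The gap is then a constant, and (4) needs $2^{\Omega(n)}$ cycles while PINVIT needs $O(n)$ steps. Alternatively, fix $m$ and let $g\to0$. For every exponent $p$, some fixed restart length then needs at least $g^{-p}$ cycles, even for standard problems with condition number at most $3$, while PINVIT needs $O(g^{-1}\log g^{-1})$ steps.*

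**Remark 3** *The delay is caused by the small difference $T-A$, as the following standard argument shows. If $T=A$, then $V_m$ is a Krylov subspace of $A^{-1}B$. Suppose $u$ is not $A$-orthogonal to $u_1$. Unless $V_m$ already contains $u_1$, its dimension is $m+1$. Then $x_m=\psi(A^{-1}B)u$, where the monic polynomial $\psi$ has as its roots the $m$ smallest Ritz values of $A^{-1}B$. With $\lambda'=\lambda(x_m)$, we have $\|x_m\|_A\le\psi(1/\lambda')\|u\|_A$. Thus a cycle multiplies the cosine in (i) by at least $\psi(1/\lambda_1)/\psi(1/\lambda')\ge(\lambda'/\lambda_1)^m$.*

The example is a direct sum of a Jacobi matrix and a block of order three. The first summand dictates the Ritz values and makes all cycles nearly identical. The second contains $u_1$. Its contribution to the iteration matrix rotates slightly when the Ritz value changes, and the steps of a cycle amplify this rotation exponentially. We tune the rotation so that three cycles almost annihilate the whole second component of the iterate.

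Two ingredients are borrowed. The Jacobi matrix uses the alternating couplings of Su et al. (1979), which produce eigenvectors localized at the ends. The repetition of cycles is an eigenvalue analogue of the two-cycles studied by Akaike (1959) and Forsythe (1968).

Throughout the proof, we write $m=2\ell+1$ and set

$$\delta=\begin{cases}1,&\ell\text{ even},\\1/12,&\ell\text{ odd},\end{cases}\qquad s=\frac{5g}{\delta},\qquad\Delta=1+\delta s,\qquad\varepsilon=s^\ell.$$

Constants in $O(\cdot)$ are absolute. We write $X\preceq Y$, or $X=\tilde O(Y)$, if $\|X\|\le C_0^ms^{-C_0}Y$ for some absolute $C_0$. For any fixed $a>0$, a quantity $\tilde O(\varepsilon^a)$ is at most $\varepsilon^{a/2}$ when $g_0$ is small and $m_0$ is large. We use finitely many such comparisons, and they determine $g_0$ and $m_0$.

## 3 A nilpotent model recurrence

For $0\le t<m$, let $\sigma_t=s$ if $t$ is even and $\sigma_t=1$ if $t$ is odd. Put $\sigma_{-1}=\sigma_m=0$ and

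$$w_t=\sigma_{t-1}+\sigma_t,\qquad F_t=\sum_{j=0}^{t-1}\sigma_j^{-1},\qquad0\le t\le m.$$

Thus $w_0=w_m=s$, all other $w_t$ equal $1+s$, and $\sigma_{m-1-t}=\sigma_t$. For a sequence $y_0,\dots,y_m$, with $y_{-1}=0$, define

$$(Py)_t=\frac{\sigma_ty_{t+1}+\sigma_{t-1}y_{t-1}}{w_t},\qquad(Dy)_t=\frac{y_{t+1}-y_{t-1}}{w_t},\qquad0\le t<m.$$

Multiplication by the sequence $F$ satisfies

$$P(Fy)=F\,Py+Dy. \tag{5}$$

The sequence $\varphi$ with $\varphi_{2j}=(-s)^j$ and $\varphi_{2j+1}=0$ satisfies $P\varphi=0$.

Our model is the system

$$Pp=\Delta q+f,\qquad Pq=\Delta p+DX+f',\qquad PX=\kappa^2(\Delta Fp+f''). \tag{6}$$

It determines the three scalar sequences $p,q,X$ from their values at $t=0$. For $f=f'=f''=0$, let $\Phi$ be the matrix mapping $(p_0,q_0,X_0)$ to $(p_m,q_m,X_m)$.

**Lemma 4** *There is a $\kappa>0$ with $\varepsilon\preceq\kappa^2\preceq\varepsilon$ such that $\Phi^3=0$ and every solution of (6) satisfies*

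$$\max_t\|(p_t,q_t,X_t)\|\preceq\|(p_0,q_0,X_0)\|+\max_t\|(f_t,f'_t,f''_t)\|. \tag{7}$$

**PROOF.** *Scalar recurrences.* If $Py=\pm\Delta y$ holds at three consecutive indices $t-1,t,t+1$ in $[1,m-1]$, then

$$y_{t+2}+y_{t-2}=\tau y_t,\qquad\tau=\frac{\Delta^2(1+s)^2-1-s^2}{s}=2+2\delta+O(s)\le5. \tag{8}$$

Hence the initial value problems for $P\mp\Delta I$ have solution operators of norm $\tilde O(1)$.

Let $z$ solve $Pz=\Delta z$ with $z_0=1$. Let $d$ solve the same equation for $1\le t<m$, with $d_0=0$ and $d_1=1$. Both sequences increase, since the equation can be written as

$$\sigma_t(y_{t+1}-y_t)=\sigma_{t-1}(y_t-y_{t-1})+(\Delta-1)w_ty_t.$$

Put $G=z_m$, so that $1\le G\preceq1$. If $(P-\Delta I)h=f$, multiplying by $w_td_{m-t}$ and summing gives

$$h_m=Gh_0+\frac1s\sum_{t=0}^{m-1}d_{m-t}w_tf_t,\qquad G=\Delta d_m-d_{m-1}. \tag{9}$$

The ratios $\beta_j=d_{2j+1}/d_{2j-1}$ satisfy $\beta_1=\tau+s$ and $\beta_{j+1}=\tau-1/\beta_j$. For $\delta=1$, they remain in $[3,5]$. For $\delta=1/12$, they decrease and $\beta_2\le1.8$. In both cases,

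$$1\le\beta_j\le5,\qquad(-1)^\ell(\beta_\ell-2)\ge1/5. \tag{10}$$

The equation $\Delta(1+s)d_{m-1}=d_{m-2}+sd_m$ now yields

$$d_{m-1}=(1+O(s))d_{m-2},\qquad G=(\beta_\ell-1+O(s))d_{m-2}. \tag{11}$$

*Stability.* We prove (7) whenever $\kappa^2\le2G^2\varepsilon$. A unit right-hand side at index $j$ in the equation for $PX$ contributes $\tilde O(s^{-(t-j)/2})$ to $X_t$ for $t>j$. The initial value contributes $X_0\varphi_t$. Since $\kappa^2s^{-m/2}\preceq1$, estimate (7) holds if the term $\kappa^2\Delta Fp$ is omitted from (6). Let $p^0$ be the first component of that simpler solution.

For the full system, $p=p^0+Kp$, where $K$ is lower triangular and

$$K_{tj}=\tilde O(\kappa^2s^{-(t-j)/2}). \tag{12}$$

After conjugation by $\operatorname{diag}(s^{t/2})$, its norm is $\tilde O(\kappa^2)<1/2$. By the Neumann series, the entries of $(I-K)^{-1}-I$ also satisfy (12). Therefore

$$|p_t-p_t^0|\preceq\kappa^2s^{-t/2}\max_j|p^0_j|. \tag{13}$$

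This proves (7) for $p$, then for $X$, and then for $q$.

*Choice of $\kappa$.* The homogeneous system splits into two independent systems. In the first, $p$ is supported on even indices and $q,X$ on odd ones. In the second, the parities are reversed. As $m$ is odd,

$$\Phi=\begin{pmatrix}0&\Phi_{12}\\\Phi_{21}&0\end{pmatrix},\qquad\Phi^3=(\Phi_{12}\Phi_{21})\,\Phi,$$

where $\Phi_{12}$ is a row and $\Phi_{21}$ a column, both of length two. In either system, $h=p+q$ satisfies $(P-\Delta I)h=DX$, so (9) applies.

Consider the first system, with $p_0=1$. Here $p^0_{2j}=z_{2j}$, $X_1=0$, and

$$sX_{2j+1}+X_{2j-1}=\kappa^2\Delta(1+s)F_{2j}p_{2j},\qquad j\ge1.$$

By (13), replacing $p_{2j}$ with $z_{2j}$ changes $X$ by $\tilde O(\kappa^4/\varepsilon)=\tilde O(\varepsilon)$. The resulting sequence is

$$\hat X_{2j+1}=(-1)^{j-1}\kappa^2\Delta(1+s)s^{-j}R_j,\qquad R_j=\sum_{i=1}^j(-s)^{i-1}F_{2i}z_{2i}.$$

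We have $F_{2i}=iF_2$ and $z_{2i+2}\le5z_{2i}$. Thus the moduli of successive terms in $R_j$ have ratio at most $10s$, and $R_1/2\le R_j\le R_1$ for $j\ge1$. Consequently $|\hat X_{2j+1}|\le2s^{\ell-j}|\hat X_m|$, whereas $d_{m-2j}\le5^{\ell-j}$. Formula (9) gives

$$\Phi_{21}=\begin{pmatrix}G+(1+O(s))\hat X_m/s\\\hat X_m\end{pmatrix}+\tilde O(\varepsilon).$$

In the second system, take initial data of norm one. At odd $t$ we have $X_{t+1}+sX_{t-1}=\tilde O(\kappa^2)$, so $X=X_0\varphi+\tilde O(\varepsilon)$. Also $w_t(D\varphi)_t=-(1+s)(-s)^j$ for $t=2j+1<m$. Formula (9) and the monotonicity of $d$ give

$$\Phi_{12}=\big(G,\ -(1+O(s))d_{m-1}/s\big)+\tilde O(\varepsilon).$$

Using (11), we obtain

$$\Phi_{12}\Phi_{21}=G^2+\frac{d_{m-2}}s\big(\beta_\ell-2+O(s)\big)\hat X_m+\tilde O(\varepsilon)=G^2-N\frac{\kappa^2}{\varepsilon}+\tilde O(\varepsilon).$$

Here $N$ does not depend on $\kappa$, and $1\le N\preceq1$ by (10) and the sign of $\hat X_m$. This continuous function of $\kappa$ is positive at zero and negative at $\kappa^2=2G^2\varepsilon/N$. It therefore has a root in between, and every such root satisfies $\kappa^2\ge G^2\varepsilon/(2N)$. □

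We fix this $\kappa$ and put

$$\rho=\kappa^{1/3},\qquad r=\rho/\sqrt s.$$

Then $\varepsilon^{1/3}\le\rho\le\varepsilon^{1/12}$. In particular, any fixed positive power of $\rho$ absorbs a factor $\tilde O(1)$.

## 4 The pencil and one restart cycle

Let $S$ be the symmetric tridiagonal matrix with indices $0,\dots,m$, zero diagonal, and off-diagonal entries $b_t=\sigma_t/\sqrt{w_tw_{t+1}}$. For $v_t=\sqrt{w_t}\,y_t$,

$$(v,(I\mp S)v)=\sum_{t=0}^{m-1}\sigma_t(y_{t+1}\mp y_t)^2.$$

Thus $\|S\|=1$, and $(\sqrt{w_t})$ is a null vector of $I-S$. The same formula shows that the leading submatrix $S_t$ with indices $0,\dots,t-1$ satisfies

$$I-S_t>0,\qquad\|(I-S_t)^{-1}\|\preceq1,\qquad1\le t\le m. \tag{14}$$

On the space with orthonormal basis $e_{-1},e_0,\dots,e_m$, define

$$J=\begin{pmatrix}1&re_0^T\\re_0&S+r^2e_0e_0^T\end{pmatrix}.$$

It is a Jacobi matrix with $\|J\|\le1+2r$. Denote its eigenvalues by $\vartheta_i$ and its unit eigenvectors by $v_i$, with entries $v_i(j)$.

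**Lemma 5** *There is an absolute $C_1\ge1$ such that, for all $i$,*

$$|\vartheta_i-1|^{-1}\preceq\rho^{-1},\qquad\Big|\frac{v_i(m)}{v_i(0)}\Big|=1+\tilde O(\rho),\qquad|v_i(-1)|,\ |v_i(m)|\ge\rho^{C_1}.$$

**PROOF.** Let $(J-I)v=f$. Row $-1$ gives $v(0)=f(-1)/r$. Rows $1,\dots,m$ and the mirror image of (14) bound $v(1),\dots,v(m)$ by $\tilde O(\|f\|/\rho)$. Summing rows $0,\dots,m$ with weights $\sqrt{w_t}$ gives $\rho(v(-1)+rv(0))=\tilde O(\|f\|)$. This proves the first assertion.

Let $S^\circ$ be the submatrix of $S$ with indices $1,\dots,m-1$. We claim that every eigenvalue $\vartheta$ of $J$ satisfies

$$|\vartheta\det(\vartheta I-S^\circ)|\preceq\varepsilon. \tag{15}$$

The matrix $S^\circ$ is within $s/(1+s)$ of a direct sum of $\ell$ blocks with eigenvalues $\pm1/(1+s)$. It therefore has $\ell$ eigenvalues within $2s$ of each of $\pm1$. Interlacing with the submatrix $1\oplus S^\circ$ shows that $m$ eigenvalues of $J$ are within $2s$ of $\pm1$. For these, the determinant is at most $(12s)^\ell$ in modulus.

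To locate the other two, put $\hat\varphi_t=\sqrt{w_t}\varphi_t$. The vectors $(-r\hat\varphi_0,\hat\varphi_0,\dots,\hat\varphi_m)$ and $(0,\hat\varphi_m,\dots,\hat\varphi_0)$ have disjoint supports and norms at least $\sqrt s$. Their images under $J$ have norms at most $\varepsilon$. Hence two eigenvalues are $\tilde O(\varepsilon)$, which completes (15).

Now let $Jv=\vartheta v$ with $\|v\|=1$. Rows $-1$, $0$ and $m$ give

$$(\vartheta-1)v(-1)=rv(0),\qquad b_0v(1)=(\vartheta-\chi)v(0),\qquad b_0v(m-1)=\vartheta v(m), \tag{16}$$

where $\chi=r^2\vartheta/(\vartheta-1)$. The end entries of an eigenvector of a Jacobi matrix are nonzero, so $v(0)\ne0$ as well. The sequence $h_t=v(0)v(m-t)-v(m)v(t)$ satisfies the eigenvector recurrence at $1,\dots,m-1$, with $h_0=0$ and $b_0h_1=\chi v(0)v(m)$. Therefore

$$v(0)^2-v(m)^2=h_m=\chi\,v(0)v(m)\,\frac{\det(\vartheta I-S^\circ)}{b_0\cdots b_{m-1}}.$$

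Since $b_0\cdots b_{m-1}=\varepsilon(1+s)^{-2\ell}$, the second assertion follows from the first and (15).

Finally, the recurrence started at index $-1$ bounds all entries of $v$ by $3\rho^{-1}(10/s)^m|v(-1)|$. Hence $|v(-1)|\ge\rho^{O(1)}$. Equation (16) and the first two assertions give a bound of the same form for $v(m)$. □

We now define the pencil. Let

$$M_0=\Delta\begin{pmatrix}0&1&0\\1&0&0\\0&0&0\end{pmatrix},\qquad M_1=\Delta\begin{pmatrix}0&0&1\\0&0&0\\1&0&0\end{pmatrix},$$

$$A=I\oplus(I-\rho M_1),\qquad H=J\oplus(M_0-\rho M_1),\qquad B=H+3A,\qquad T=I. \tag{17}$$

With $\theta(x)=(x,Hx)/(x,Ax)$, we have $\lambda(x)=1/(3+\theta(x))$. Thus (4) maximizes $\theta$ and expands its subspace by $(H-\theta A)x$, where

$$H-\theta A=(J-\theta I)\oplus(M(\theta)-\theta I),\qquad M(\theta)=M_0+\rho(\theta-1)M_1. \tag{18}$$

Write $x=(x^J,y)$ according to this direct sum. We describe $x$ by the quantities

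$$\Gamma_i(x)=\frac{|(v_i,x^J)|}{|v_i(-1)|},\qquad\zeta(x)=ZQ_\alpha^Ty,\qquad\alpha=\arctan\big(\rho(\theta(x)-1)\big),$$

where

$$Z=\operatorname{diag}(1,1,\kappa),\qquad Q_\alpha=\begin{pmatrix}1&0&0\\0&\cos\alpha&-\sin\alpha\\0&\sin\alpha&\cos\alpha\end{pmatrix}.$$

**Lemma 6** *Suppose that $|\log\Gamma_i(x)|\le\rho^{1/2}$ for all $i$ and $\|\zeta(x)\|\le\rho^{C_1+6}$. The output $x'$ of one cycle started at $x$ can be scaled so that*

$$0\le\theta(x')-\theta(x)\preceq\rho^2, \tag{19}$$

$$\|\zeta(x')-\Phi\zeta(x)\|\preceq\rho^{1/2}\|\zeta(x)\|, \tag{20}$$

$$|\log\Gamma_i(x')+\log\Gamma_i(x)|\preceq\rho+|\theta(x')-1|/\rho. \tag{21}$$

**PROOF.** Changing the signs of the components $(v_i,x^J)$ commutes with the method and preserves $\theta$, $\Gamma_i$ and $\zeta$. We may therefore assume that $x^J=\Gamma e_{-1}$, where

$$\Gamma=\sum_i\Gamma_i(x)v_iv_i^T=I+O(\rho^{1/2})$$

commutes with $J$. Since $(J-I)e_{-1}=re_0$, we have $\theta_0:=\theta(x)=1+\tilde O(\rho^{3/2})$.

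Let $E_t=\operatorname{span}\{e_{-1},\dots,e_{t-1}\}$ and

$$\pi_t=e_{-1}+\rho\sum_{j=0}^{t-1}\sqrt{w_j}\,(F_t-F_j)e_j.$$

Direct substitution gives

$$(J-I)\pi_t=\rho w_t^{-1/2}e_t+\rho^2F_t\pi_1\quad(t\le m),\qquad(P\pi)_t-\pi_t=\rho w_t^{-1/2}e_t\quad(t<m), \tag{22}$$

and $\pi_t=e_{-1}+r(I-S_t)^{-1}e_0$ for $t\ge1$. By (22), $\pi_0,\dots,\pi_k$ form a basis of $E_k$ whose matrix has an inverse of norm $\tilde O(1/\rho)$.

We prove by induction on $k\le m$ that there is a linear map $W:E_k\to\mathbb R^3$ such that

$$V_t=\{(\Gamma a,Wa):a\in E_t\}\quad(t\le k),\qquad\|W\|\le\rho^2. \tag{23}$$

For $k=0$, this follows from $\|y\|\le\|\zeta(x)\|/\kappa$.

*Ritz vectors.* Assume (23), and let $1\le t\le k$. In the coordinates $a$, the form $A$ on $V_t$ has matrix $I+O(\rho^{1/2})$. The form $H-\theta_0A$ is the compression of $\Gamma^2(J-\theta_0I)$, up to $O(\rho^4)$. Its first diagonal entry is exactly zero. The rest of its first column is $re_0+\tilde O(\rho^{3/2})$. Its trailing block is $S_t-I+\tilde O(\rho^{1/2})$, which is negative definite by (14).

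It follows that the largest Ritz value $\theta_t$ is simple, that $0\le\theta_t-\theta_0\preceq\rho$, and that its coefficient vector $a_t$ can be normalized to have first entry one. Solving the trailing rows by (14), and then using the first row, we obtain

$$a_t=\pi_t+\tilde O(\rho^{3/2}),\qquad\theta_t-\theta_0=\rho^2\big(F_t+\tilde O(\rho^{1/2})\big). \tag{24}$$

Also $a_0=\pi_0$. Consequently,

$$[a_0,\dots,a_k]=[\pi_0,\dots,\pi_k]\,U,\qquad U=I+\tilde O(\rho^{1/2}). \tag{25}$$

By (18), the next expansion vector is

$$\big(\Gamma(J-\theta_kI)a_k,\ (M(\theta_k)-\theta_kI)Wa_k\big).$$

The coefficient of $e_k$ in $(J-\theta_kI)a_k$ is nonzero by (22) and (24). For $k<m$, the map $W$ thus extends uniquely to $E_{k+1}$ so as to represent $V_{k+1}$, and

$$WJa_t=M(\theta_t)Wa_t,\qquad t\le k. \tag{26}$$

*The block of order three.* Let $Q=Q_\alpha$, with $\alpha$ evaluated at $x$. Then

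$$Q^TM(\theta_t)Q=\frac{M_0}{\cos\alpha}+\rho(\theta_t-\theta_0)(M_1\cos\alpha+M_0\sin\alpha).$$

By (24) and $\kappa=\rho^3$, this equals

$$\big(1+\tilde O(\rho^{1/2})\big)M_0+\kappa\big(F_t+\tilde O(\rho^{1/2})\big)M_1,$$

with scalar error terms. Put $y_t=Q^TW\pi_t$ and $Y=[y_0,\dots,y_k]$. We substitute (25) into (26), multiply by $U^{-1}$, and use $J\pi_t=(P\pi)_t+\rho^2F_t\pi_1$. The result is

$$(Py)_t=(M_0+\kappa F_tM_1)y_t+M_0(Y\Xi_0)_t+\kappa M_1(Y\Xi_1)_t,\qquad t\le k, \tag{27}$$

where $\Xi_0,\Xi_1=\tilde O(\rho^{1/2})$ and the subscript $t$ selects a column. The term $\rho^2F_ty_1$ has been included in $M_0Y\Xi_0$. This is possible because (26) at $t=0$ gives exactly $y_1=M_0y_0/\cos\alpha$.

Write $y_t=(p_t,\bar q_t,\xi_t)^T$, and set $X_t=\kappa\xi_t$ and $q_t=\bar q_t+F_tX_t$. Then $(p_0,q_0,X_0)^T=\zeta(x)$. By (5), and since the third row of $M_0$ vanishes, (27) is system (6) for $t\le k$, with

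$$\max_{t\le k}\|(f_t,f'_t,f''_t)\|\preceq\rho^{1/2}\max_{t\le k}\|(p_t,q_t,X_t)\|. \tag{28}$$

We extend these right-hand sides by zero, apply (7), and absorb the term (28). This gives

$$\max_{t\le k+1}\|(p_t,q_t,X_t)\|\preceq\|\zeta(x)\|,$$

with constants independent of $k$. Hence, on $E_{k+1}$,

$$\|W\|\preceq\|\zeta(x)\|/(\kappa\rho)\le\rho^{C_1+2}. \tag{29}$$

This closes the induction, and (24) with $t=m$ proves (19).

Take $x'=(\Gamma a_m,Wa_m)$ for the moment. By (25),

$$ZQ^TWa_m=(p_m,\bar q_m,X_m)^T+\tilde O(\rho^{1/2}\|\zeta(x)\|).$$

The angle $\alpha'$ associated with $x'$ satisfies $\alpha'-\alpha=\kappa(F_m+\tilde O(\rho^{1/2}))$. Therefore

$$ZQ_{\alpha'-\alpha}^TZ^{-1}=\begin{pmatrix}1&0&0\\0&1&F_m\\0&0&1\end{pmatrix}+\tilde O(\rho^{1/2}).$$

Thus $\zeta(x')=(p_m,q_m,X_m)^T+\tilde O(\rho^{1/2}\|\zeta(x)\|)$. Estimates (7) and (28) now prove (20).

*The restart.* The Galerkin condition on $V_m$ reads

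$$\Gamma(J-\theta_mI)\Gamma a_m=\eta e_m+O(\|W\|^2)$$

for a scalar $\eta$. By (22), (24) and $w_m=s$, we have $\eta=r(1+\tilde O(\rho^{1/2}))$. We multiply $x'$ by $r/\eta$, which preserves (19) and (20). Taking the scalar product with $v_i$ and using the first equation of (16), we find

$$\Gamma_i(x)\Gamma_i(x')=\Big|\frac{v_i(m)}{v_i(0)}\Big|\,\Big|\frac{\vartheta_i-1}{\vartheta_i-\theta_m}\Big|\,\Big(1+O\Big(\frac{\|W\|^2}{r|v_i(m)|}\Big)\Big).$$

Lemma 5 and (29) give (21). □

By (21), errors in the Jacobi component only add up from cycle to cycle. By (20) and $\Phi^3=0$, the other component is damped. We can therefore iterate the lemma.

**Lemma 7** *Let $x^{(0)}=(x^J,y)$ satisfy*

$$\max_i|\log\Gamma_i(x^{(0)})|\le\rho^2,\qquad\|y\|\le\rho^{C_1+7}. \tag{30}$$

*For $k\le\rho^{-1/8}$, the vector $x^{(k)}$ obtained after $k$ cycles satisfies $\theta(x^{(k)})<\max_i\vartheta_i$. Its component in the block of order three has norm at most $2^{-k}\rho\|x^{(k)}\|$.*

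**PROOF.** Initially $|\theta(x^{(0)})-1|\le\rho^2$ and $\|\zeta(x^{(0)})\|\le\rho^{C_1+7}$. As long as Lemma 6 applies, (19) and (21) give

$$|\theta(x^{(k)})-1|\preceq(k+1)\rho^2,\qquad|\log\Gamma_i(x^{(k)})|\preceq(k+1)^2\rho\preceq\rho^{3/4}.$$

Write $\zeta_k=\zeta(x^{(k)})$. From (20), $\|\Phi\|\preceq1$ and $\Phi^3=0$, we obtain

$$\|\zeta_{k+1}\|\preceq\|\zeta_k\|,\qquad\|\zeta_{k+3}\|\le\tilde O(\rho^{1/2})\|\zeta_k\|\le\|\zeta_k\|/8.$$

Hence $\|\zeta_k\|\preceq2^{-k}\rho^{C_1+7}$. These bounds imply the hypotheses of Lemma 6 for the next cycle, so they hold for all $k\le\rho^{-1/8}$.

The largest eigenvalue of $J$ is at least its diagonal entry $1$. By Lemma 5, it exceeds $1+\rho^{3/2}$, whereas $\theta(x^{(k)})=1+\tilde O(\rho^{15/8})$. The last assertion follows because the small component has norm at most $\|\zeta_k\|/\kappa$, and the Jacobi component has norm $1+O(\rho^{1/2})$. □

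## 5 Random initial vectors

**PROOF of Theorem 1.** For the pencil (17), $T-A$ has rank two and (1) holds with $\gamma=\rho\Delta$. The eigenvalues of $H-\theta A$ are those of $J$, together with three numbers within $O(\rho)$ of $\Delta$, $0$ and $-\Delta$. Thus $B$ is positive definite, $u_1$ belongs to the block of order three, and $\lambda_2=1/(3+\max_i\vartheta_i)$. Moreover,

$$\frac{\lambda_2}{\lambda_1}=\frac{4+5g+O(\rho)}{4+O(r)}\in[1+g,1+2g],\qquad\lambda_n\le3\lambda_1.$$

A substitution $x=\Sigma u$ replaces $A,B,T$ with $\Sigma^TA\Sigma$, $\Sigma^TB\Sigma$, $\Sigma^TT\Sigma$. It preserves these properties, the $A$-angles, and both iterations. We choose it so that a standard Gaussian $u$ gives (30) after normalization.

*Case (a).* Take $\Sigma=\operatorname{diag}(1,\nu,\dots,\nu)$ with $\nu=\rho^{C_1+9}$. The new preconditioner $\Sigma^2$ is the diagonal of the new $A$. The condition numbers of the new $A$ and $B$ are $O(\nu^{-2})$.

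With probability $1-O(\rho)$, the first entry of $u$ has modulus at least $\rho$, and $\|u\|\le1/\rho$. Dividing $\Sigma u$ by this entry gives a vector within $\rho^{C_1+7}$ of $(e_{-1},0)$. By Lemma 5, it satisfies (30).

*Case (b).* Put $n=\lceil\rho^{-2C_1-16}\rceil$ and $n_*=(n-3)/4$. Since $\sum_i(3+\vartheta_i)v_i(-1)^2=4$, there are integers $n_i$ such that

$$\sum_in_i=n-3,\qquad|n_i-n_*(3+\vartheta_i)v_i(-1)^2|\le1.$$

Lemma 5 gives $n_i\ge\rho^{-15}$. In (17), replace $J$ with $\bigoplus_i\vartheta_iI_{n_i}$, and then take $\Sigma=B^{-1/2}$. This produces a standard eigenvalue problem.

Normalize the initial vector as $x=n_*^{-1/2}B^{-1/2}u$. Its projections onto the $m+2$ enlarged eigenspaces, together with the block of order three, span a subspace invariant under $A$, $B$ and $T$. On this subspace the problem is orthogonally equivalent to (17), and

$$\Gamma_i(x)^2=\frac{\chi^2_{n_i}}{n_*(3+\vartheta_i)v_i(-1)^2},\qquad\mathbb E\|y\|^2\le3/n_*,$$

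where $\chi^2_{n_i}$ is a chi-squared variable with $n_i$ degrees of freedom. The inequalities of Chebyshev and Markov give (30) with probability $1-O(\rho)$.

In both cases, Lemma 7 proves (i) for $k\le\rho^{-1/8}$.

*PINVIT.* Up to a scalar factor, step (2) in the coordinates $x$ is

$$(x^J,y)\longmapsto\big((3I+J)x^J,\ (3I+M(\theta))y\big).$$

Here $M(\theta)=M_0+O(\rho)$, and $3I+M_0$ has eigenvalues $4+5g$, $3$ and $2-5g$. Let $y_+$ be the coordinate of $y$ along its leading eigenvector, and let $y_\perp$ be the remaining part.

Initially, the direction of $y$ is that of a centered Gaussian vector in $\mathbb R^3$ whose covariance has condition number at most $3$. Together with the normalizations above, this shows that with probability $1-O(\rho^{1/2})$,

$$\|y_\perp\|/|y_+|\le\rho^{-1/2},\qquad\|x^J\|/|y_+|\le\rho^{-O(1)}.$$

While the first inequality holds, a step multiplies $|y_+|$ by at least $4+5g-O(\rho^{1/2})$. It replaces the first ratio by at most $4/5$ of its value plus $O(\rho)$, so that inequality persists. It multiplies $\|x^J\|$ by at most $4+2r$, so it divides the second ratio by at least $1+g$.

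After $O(g^{-1}\log\rho^{-1})$ steps, both ratios are at most $g$. Then $\theta=\Delta+O(g^2)$, which gives $\lambda\le(\lambda_1+\lambda_2)/2$.

Finally, $g^m\le\rho\le g^{c'm}$ for an absolute $c'>0$. All the bounds therefore take the form stated in the theorem. □

**Remark 8** *The residuals of the Ritz vectors in Lemma 7 are $\tilde O(\rho)$ by (22), (24) and (29). An implementation with a looser residual tolerance would stop at once and accept a wrong eigenvalue.*

**Remark 9** *The exponential dependence on $n$ in case (a) uses a scaling with condition number exponential in $n$. In the well-conditioned case (b), the number of cycles is an arbitrarily high power of $1/g$, but only a fixed power of $n$. We have not optimized the constants. Theorem 1 makes no assertion about even or small $m$, steepest descent, thick restarts or LOBPCG.*

## Conclusion

The one-step estimate of Knyazev and Neymeyr passes from PINVIT to every larger trial subspace, but fast convergence from a random vector does not. For large odd restart lengths $m$ and small gaps $g$, a tiny rank-two error in the preconditioner can make the restarted Davidson method damp the wanted eigenvector for $g^{-cm}$ cycles. A polynomial global bound for steepest descent or LOBPCG must therefore use more than the fact that each of their steps improves on a PINVIT step.
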